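# Sparse Deep Learning: A Sharp Limit to Calibration Beyond Finite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse deep learning offers a classical recipe for inference with neural networks: select a structure, refit its weights, and read the uncertainty of the prediction off the Fisher information. We show that this recipe is overconfident at *every* fixed regression function that is not a limit of networks of bounded size. Suppose that each connection is charged $k_n$ times the BIC penalty, and that the fitted network is bounded and obeys a Wilks-type bound. Then, along a subsequence of sample sizes and with probability tending to one, its squared error is at least $(1-o(1))k_n$ times the variance it reports. For regular networks the factor is $1+(1-o(1))k_n$. Tolerating the larger factor $mk_n$ allows at most $(\log n)^{m+o(1)}$ connections. Examples show that both constants and the exponent are sharp. The global optimum of prior annealing at depth $H$ has $k_n>3H+1$, and a polylogarithmic limit on the size also holds for the full posterior.

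## 1 Introduction

Deep neural networks (DNNs) are often poorly calibrated (Guo et al., 2017), and sparsity has been proposed as a cure. Sun, Song and Liang (2022) proved posterior consistency and, under an identifiability condition, structure selection consistency for a mixture Gaussian prior. Wang and Ročková (2020) obtained Bernstein–von Mises theorems for linear and quadratic functionals. Sun, Xiong and Liang (2021), henceforth SXL, treated the prediction itself. They gave a normal limit whose variance comes from the Fisher information of the selected structure, and designed prior annealing algorithms to find that structure.

The limit in SXL is centered at a sparse approximation of the regression function, whose size may grow as fast as $n^{1/12}$. This suggests that the theory reaches nonparametric problems, once the approximation error is negligible. There is, however, a tension: *the approximation error is negligible only if the network grows quickly enough, while the prior lets the network grow only in response to a large approximation error.*

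One line of earlier work studies this tension at parameters that move with the sample size. Yang (2005), Leeb and Pötscher (2008) and Pötscher (2009) showed that consistent selection has bad worst-case risk and needs large confidence sets. Casella and Consonni (2009) argued that the offending parameters are pathological. For neural networks, Ohn (2026) proved that credible balls fail at broken lines whose kink shrinks with $n$, and constructed corrected balls.

A second line fixes the truth and assumes how its approximation error decays. Rousseau and Szabó (2020) showed that credible balls of sieve priors need a $\sqrt{\log n}$ inflation at certain self-similar functions. Closest to our examples, Ing (2007) showed that BIC is inefficient for autoregressions with exponentially decaying coefficients. Such arguments need lower bounds on the approximation error, which are hard to obtain for DNNs. They also leave open whether some favorable infinite-dimensional functions escape.

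In this paper we show that none does. We assume no smoothness, self-similarity or rate of approximation. We make two contributions.

- We prove a lower bound on overconfidence that holds at each nonparametric function. We also find the exact trade-off between overconfidence and network size.
- We apply the bound to frequentist prior annealing, including at the regression function simulated by SXL, and prove a size limit for the Bayesian version.

Section 2 states the lower bound and its sharpness. Section 3 treats the two algorithms, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendix.

## 2 Theoretical Limits of Sparse Deep Learning

### 2.1 Sparse networks and structure selection

The data $D_n$ are the first $n$ terms of an i.i.d. sequence
$$y^{(i)}=\mu^*(x^{(i)})+\epsilon_i,$$
with $\epsilon_i\sim N(0,1)$ independent of $x^{(i)}$. We write $P^*$ for the law of the data, $P$ for the law of $x$, and $\|\cdot\|$ for the $L^2(P)$ norm. The network
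$$\mu(\beta,x)=w^H\psi[\cdots\psi[w^1x+b^1]\cdots]+b^H$$
reads the first $p_n$ coordinates of $x$. Its $K_n$ weights and biases are called connections. We assume:

- **A.1** The input has finitely or countably many coordinates, all in $[-1,1]$. Neither $P$ nor $\mu^*$ depends on $n$, and $\|\mu^*\|_\infty\le F$.
- **A.2** The depth $H\ge1$ is fixed, $p_n$ and the widths are nondecreasing, and $\log K_n=O(\log n)$.
- **A.3** The activation $\psi$ is 1-Lipschitz.

A sparse network $f=(\beta,\gamma)$ consists of a set $\gamma$ of active connections and weights $\beta$ vanishing outside $\gamma$. Its size is $r(f)=|\gamma|$, and $f$ also denotes the function $\mu(\beta,\cdot)$. Fix $C_1>0$ and put $E_n=n^{C_1}$. Let $\mathcal G_n$ be the set of sparse networks with $|\beta|_\infty\le E_n$ and $\|f\|_\infty\le F$. Then $\mathcal G_n\subset\mathcal G_{n+1}$.

**Definition 2.1.** The function $\mu^*$ is *nonparametric* if, for every $r$,
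$$a(r):=\inf\Big\{\|f-\mu^*\|^2: f\in\bigcup_n\mathcal G_n,\ r(f)\le r\Big\}>0.$$

Define
$$B_n(f)=n\|f-\mu^*\|^2,\qquad Q_n(f)=\sum_{i\le n}\big(y^{(i)}-f(x^{(i)})\big)^2-\sum_{i\le n}\epsilon_i^2 .$$
Thus $-Q_n(f)$ is twice the log-likelihood ratio of $f$ against $\mu^*$. We study a fitted network $\hat f_n$ of size $\hat r_n$, selected with penalty $\kappa_n=k_n\log n$ per connection. BIC corresponds to $k_n=1$.

- **B.1** $\liminf k_n>0$ and $\max_{n\le n'\le2n}|k_{n'}/k_n-1|\to0$.
- **B.2** For some $\xi_n\to0$, with probability tending to one, all $f\in\mathcal G_n$ satisfy
$$Q_n(\hat f_n)+\kappa_n\hat r_n\le Q_n(f)+\kappa_nr(f)+\xi_nk_n\{r(f)+1\}.\tag{1}$$

### 2.2 Overconfidence of the prediction

Let $\nabla f$ be the gradient in the active weights, and let $I(f)=\int\nabla f\,\nabla f^T\,dP$ be the Fisher information. Evaluated at the fitted network, Theorem 2.2 of SXL assigns to the prediction the variance $\Sigma(x)/n$, where
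$$\Sigma(x)=\nabla\hat f_n(x)^TI(\hat f_n)^{-1}\nabla\hat f_n(x).$$
We use a pseudo-inverse if necessary. Since $\int\Sigma\,dP=\operatorname{rank}I(\hat f_n)\le\hat r_n$, the ratio of the actual mean squared error to the mean reported variance is at least
$$R_n:=B_n(\hat f_n)/\hat r_n\qquad(R_n=\infty\text{ if }\hat r_n=0).$$
For a calibrated network of growing size, that ratio should be close to one.

Our bound improves under the following condition. It is modeled on the derivative conditions of SXL, with their constant bound replaced by $M_n=n^{1/8}$.

**Definition 2.2.** A network $f=(\beta,\gamma)$ is *regular* if the least eigenvalue of $I(f)$ is at least $1/M_n$, and the following hold on the Euclidean ball of radius $1/M_n$ around its active weights. Every network in the ball belongs to $\mathcal G_n$. The output has continuous partial derivatives of orders one to three in the active weights, bounded by $M_n$ uniformly in $x$.

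**Theorem 2.1.** *Assume A.1–A.3 and B.1–B.2, and let $\mu^*$ be nonparametric. Fix $m,\omega>0$ and $v\in\{0,1\}$. Let $A_n$ be the event that $\hat f_n\in\mathcal G_n$, that $\hat f_n$ is regular if $v=1$, and that*
$$Q_n(\hat f_n)\ge-\omega k_n\hat r_n,\qquad R_n\le v+mk_n.$$
*If $\liminf P^*(A_n)>0$, then $m\ge1$. Moreover, there are then integers $\rho_n$ with*
$$\limsup_n\rho_n/\log n>0,\qquad \rho_n\le(\log n)^{m+o(1)},$$
*such that $\hat r_n=\{1+O(1/\log n)\}\rho_n$ on $A_n$, outside an event of vanishing probability.*

The bound on $Q_n$ is a weak form of Wilks' theorem. Any deterministic $f$ satisfies $P^*(Q_n(f)\le-t)\le e^{-t/2}$. So $-Q_n(\hat f_n)$ is at most $O_P(\hat r_n)$ whenever the likelihood ratio statistic against a deterministic "true DNN" has its usual order $\hat r_n\ge1$. If $k_n\gtrsim\log n$, the bound holds automatically for nonempty networks in $\mathcal G_n$, by Lemma A.2. We collect the side conditions as follows.

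- **B.3** $P^*(\hat f_n\in\mathcal G_n)\to1$ and $\lim_{\omega\to\infty}\limsup_nP^*\{Q_n(\hat f_n)<-\omega k_n\hat r_n\}=0$.

Letting $\omega\to\infty$ in Theorem 2.1 gives the following.

**Corollary 2.1.** *Under A.1–A.3 and B.1–B.3, for every nonparametric $\mu^*$ and every $m<1$,*
$$\limsup_nP^*(R_n>mk_n)=1.$$
*If $\hat f_n$ is regular with probability tending to one, then $\limsup_nP^*(R_n>1+mk_n)=1$.*

Even a regular model selected by BIC therefore reports at most about half of its squared error infinitely often. The statement concerns a subsequence because an infinite-dimensional function can look parametric over long ranges of $n$ (Liu and Yang, 2011).

The proof plays two facts against each other. A new connection must remove an error of about $\kappa_n$, so a network with $R_n=O(k_n)$ can grow only if it already has at least a multiple of $\log n$ connections. On the other hand, the selection criterion grows no faster than the prediction error accumulates, an idea familiar from Rissanen (1986). This limits the size to $(\log n)^{m+o(1)}$.

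### 2.3 Sharpness

**Theorem 2.2.** *Fix $m>1$. Let $x_1,x_2,\dots$ be independent and uniform on $[-1,1]$, and put*
$$a_j=\exp(-j^{1/m}),\qquad\theta_j=\sqrt{3(a_{j-1}-a_j)},\qquad\mu^*(x)=\sum_{j\ge1}\theta_jx_j.$$
*Take $F>\sum_j\theta_j$ and $p_n=\lceil(\log n)^{m+1}\rceil$. Assume A.2 and B.1, and let $\hat f_n$ minimize $Q_n(f)+\kappa_nr(f)$ over $\mathcal G_n$. In both cases below, $\mu^*$ is nonparametric, B.2–B.3 hold, and $\hat r_n/(\log n)^m\to1$ in probability.*

*(i) For ReLU networks with $H\ge2$, any widths and $k_n/\log n\to\infty$, we have $R_n=\{m+o_P(1)\}k_n$.*

*(ii) For $H=1$ and every $k_n$, the network $\hat f_n$ is regular with probability tending to one, and $R_n=1+\{m+o_P(1)\}k_n$.*

Hence the exponent in Theorem 2.1 is exact. Letting $m\downarrow1$ shows that neither constant in Corollary 2.1 can be raised.

## 3 Consequences for Prior Annealing

SXL give each connection the prior $\lambda_nN(0,\sigma_{1,n}^2)+(1-\lambda_n)N(0,\sigma_{0,n}^2)$. We assume, for some $\tau>0$,
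$$\lambda_n\le\frac{n^{-\tau}}{K_n},\qquad E_n=o(\sigma_{1,n}),\qquad\sigma_{0,n}\lesssim\frac1{\sqrt nK_n(n^{3/2}\sigma_{1,n})^H}.\tag{2}$$
The first and third conditions follow from those of their Lemma 2.1, reading the $\sigma_{1,0}$ printed there as $\sigma_{1,n}$. The second strengthens theirs by a logarithmic factor.

### 3.1 Frequentist computation

Algorithm 1 of SXL seeks a global posterior mode $\hat\beta$. It deletes the connections with $|\hat\beta_i|\le\alpha_n$ and refits the rest, where
$$\alpha_n^2(\sigma_{0,n}^{-2}-\sigma_{1,n}^{-2})=\kappa_n:=2\log\frac{(1-\lambda_n)\sigma_{1,n}}{\lambda_n\sigma_{0,n}}.\tag{3}$$
We grant that the global mode is found. Any refit that does not lower the likelihood is allowed.

**Theorem 3.1.** *Assume A.1–A.3 and (2), and let the penalty (3) satisfy B.1. Then the output of the algorithm satisfies B.2, and $k_n\ge3H+1+2\tau$ for large $n$. Consequently, at every nonparametric $\mu^*$, either B.3 fails or*
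$$\limsup_nP^*(R_n>3H+1)=1.$$

Condition B.1 holds, for instance, when the three hyperparameters are powers of $n$.

The theorem does not contradict the limit theorem of SXL, which is centered at an approximating network. It shows that the same variance does not describe the error about $\mu^*$. Intervals for a new noisy response are dominated by the noise variance, and are unaffected to first order.

### 3.2 Bayesian computation

Now let $\gamma$ be the set of connections drawn from the wide component of the prior. If the normal approximation held with negligible bias, a posterior draw would have $B_n$ of order $|\gamma|$. The next result needs no analogue of B.3.

**Theorem 3.2.** *Assume A.1–A.3 and (2). Let $\sigma_{1,n}$ be nondecreasing, and suppose that for some $c\in(0,1]$,*
$$\lambda_{n'}/\sigma_{1,n'}\ge c\,\lambda_n/\sigma_{1,n}\qquad\text{whenever }n\le n'\le2n.$$
*If, for some $M<\infty$,*
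$$\liminf_nE^*\pi\big[B_n(\mu(\beta,\cdot))\le M|\gamma|\ \big|\ D_n\big]>0,$$
*then there is $d<\infty$ such that $E^*\pi[|\gamma|\ge(\log n)^d\mid D_n]\to0$. Moreover, for all large $n$, some network with at most $(\log n)^d$ connections lies within $n^{-1/2+o(1)}$ of $\mu^*$ in $L^2(P)$.*

At a fixed regression function, a posterior error of order $|\gamma|/n$ is thus incompatible with any polynomial growth of the network.

## 4 Examples

Definition 2.1 can be checked without any quantitative approximation bound.

**Proposition 4.1.** *Let $x$ have finitely many coordinates and a positive density on the cube.*

*(i) For ReLU networks, every non-affine $C^2$ function is nonparametric.*

*(ii) For tanh networks, $\mu^*(x)=5x_2/(1+x_1^2)+5\sin(x_3x_4)+2x_5$ is nonparametric.*

The function in (ii) is the synthetic example of SXL, here with bounded inputs as their theory requires. They fit it at depth $H=4$. Under the conditions of Theorem 3.1 and B.3, we get $R_n>13$ with probability tending to one along a subsequence.

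This has a direct meaning for the intervals $\hat f_n(x)\pm1.96\sqrt{\Sigma(x)/n}$. The test points at which they cover $\mu^*(x)$ contribute at most $1.96^2\hat r_n/n$ to the squared error, which is then less than 30% of the total. For calibrated normal errors the share is 72%.

## 5 Conclusion

For a fixed regression function, the normal theory of the selected sparse network can be calibrated only if the function is a limit of networks of bounded size. At every other function the overconfidence has a sharp lower bound, set by the ratio of the penalty to that of BIC.

Three limitations remain. The bound concerns squared error averaged over test points, so the error may be concentrated on a small set. Attainment for bounded $k_n$ is proved only without hidden layers. For the full posterior we have a size limit, but not the sharp dichotomy.

## A Supplementary Material

Throughout, $n$ is large, $\ell=\log n$, and $C$ is a constant that may change from line to line. "With high probability" means with probability tending to one. Note that B.1 implies $k_n=n^{o(1)}$.

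For $g=f-\mu^*$ we have $Q_n(f)=\sum_{i\le n}q_i(f)$, where $q_i(f)=g(x^{(i)})^2-2\epsilon_ig(x^{(i)})$. For $f\in\mathcal G_n$,
$$Eq_i(f)=\|g\|^2,\qquad Eq_i(f)^2\le4(F^2+1)\|g\|^2.\tag{4}$$

### A.1 Two standard lemmas

**Lemma A.1.** *If $|\beta|_2,|\beta'|_2\le R$ and $R\ge1$, then*
$$\|\mu(\beta,\cdot)-\mu(\beta',\cdot)\|_\infty\le CK_nR^{H-1}|\beta-\beta'|_\infty.$$

*Proof.* The output $z^h$ of layer $h$ satisfies $|z^h|_2\le|\psi(0)|\sqrt{K_n}+R(|z^{h-1}|_2+1)$, and $|z^0|_2\le\sqrt{K_n}$. So $|z^h|_2+1\le C\sqrt{K_n}R^h$. The distance $\Delta_h$ between the two networks' outputs at layer $h$ satisfies $\Delta_0=0$ and
$$\Delta_h\le R\Delta_{h-1}+\sqrt{K_n}\,|\beta-\beta'|_\infty(|z^{h-1}|_2+1).$$
Induction gives the claim. ∎

**Lemma A.2.** *With high probability, all $f\in\mathcal G_n$ satisfy*
$$|Q_n(f)-B_n(f)|\le C\sqrt{B_n(f)\{r(f)+1\}\ell}+C\{r(f)+1\}\ell.$$

*Proof.* By Lemma A.1, the members of $\mathcal G_n$ of size $r$ contain an $n^{-2}$-net in the supremum norm with at most $n^{Cr}$ points. Since $|g|\le2F$, the variable $q_i(f)$ satisfies Bernstein's moment condition with variance factor $C\|g\|^2$ and scale $C$. Apply Bernstein's inequality at each net point with deviation exponent $C'(r+1)\ell$, for large $C'$, and sum over the points and over $r$. When $\sum|\epsilon_i|\le2n$, passing to the nearest net point changes $Q_n$ and $B_n$ by $O(1/n)$. ∎

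### A.2 Proof of Theorem 2.1

Include the event (1) in $A_n$. Then $P^*(A_n)\ge\delta$ for some $\delta>0$ and all large $n$. Put $b_n=v+mk_n\asymp k_n$.

Let $\mathcal A_n$ be the deterministic set of $f\in\mathcal G_n$, regular if $v=1$, with $B_n(f)\le b_nr(f)$. It is nonempty, since it contains $\hat f_n$ on $A_n$. Let $\rho_n$ be the least size in $\mathcal A_n$, attained by $f_n^\circ$, and put $s_n=k_n\rho_n$. We have $a(\rho_n)\le b_n\rho_n/n$ and $b_n=o(n)$. As $\mu^*$ is nonparametric, $\rho_n\to\infty$.

**Step 1. A small network cannot grow.** Let $n\le n'\le2n$. By (4) and Chebyshev's inequality, $Q_{n'}(f_n^\circ)\le3b_n\rho_n$ with probability $1-O(1/s_n)$. On the intersection of this event with $A_{n'}$, inequality (1) gives
$$(\kappa_{n'}-\omega k_{n'})\hat r_{n'}\le\kappa_{n'}\rho_n+Cs_n.$$
Hence, for a constant $C_0$,
$$\rho_{n'}\le\hat r_{n'}\le(1+C_0/\ell)\rho_n.\tag{5}$$
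The intersection has positive probability, so the inequality between the outer terms holds deterministically. We draw three conclusions.

- Taking $n'=n$ proves the assertion about $\hat r_n$.
- Iterating over powers of two gives $\rho_n\le\ell^{C}$.
- Infinitely often $\rho_{n+1}\ge\rho_n+1$. Taking $n'=n+1$ at these times gives
$$\rho_n\ge\ell/C_0\quad\text{infinitely often}.\tag{6}$$

It remains to find the exact exponent in the second conclusion.

**Step 2. Concentration of the criterion.** Define
$$\mathcal B_n=\{f\in\mathcal A_n:r(f)\le(1+C_0/\ell)\rho_n\},\qquad S_n=\inf_{f\in\mathcal B_n}\big[Q_n(f)+\kappa_n\{r(f)-\rho_n\}\big].$$
Put $\nu_n=(s_n\sqrt\ell)^{1/2}+\sqrt\ell$. We claim that
$$\operatorname{Var}S_n\le C\nu_n^2,\qquad|ES_n|\le C(s_n+\nu_n).\tag{7}$$
The argument adapts the variance bound for suprema in Boucheron et al. (2013, Chapter 11). Write
$$Z=-S_n=\sup_{f\in\mathcal B_n}\Big\{\sum_{i\le n}X_i(f)-c(f)\Big\},$$
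where $X_i(f)=Eq_i(f)-q_i(f)$ and $c(f)=B_n(f)+\kappa_n\{r(f)-\rho_n\}$. On $\mathcal B_n$,
$$0\le c(f)\le Cs_n,\qquad EX_i(f)^2\le Cs_n/n,\qquad|X_i(f)|\le U_i:=C(1+|\epsilon_i|).$$

First replace $\mathcal B_n$ by a finite subset. Let $Z_i$ be the supremum with the $i$th summand omitted. Let $f_{(0)}$ and $f_{(i)}$ attain $Z$ and $Z_i$, with $f_{(i)}$ independent of observation $i$. Put $\Delta_i=Z-Z_i$ and $Y_i=X_i(f_{(i)})$. Then
$$Y_i\le\Delta_i\le X_i(f_{(0)}),\qquad EY_i=0,\qquad\sum_i\Delta_i\le Z+Cs_n.$$
For any $u>0$,
$$\Delta_i^2\le Y_i^2+2U_i(\Delta_i-Y_i)\le Y_i^2+2u(\Delta_i-Y_i)+4U_i^2\mathbf 1\{U_i>u\}.$$
Take $u$ to be a large multiple of $\sqrt\ell$, so that the last term has mean at most $1/n$. The Efron–Stein inequality $\operatorname{Var}Z\le\sum_iE\Delta_i^2$ gives
$$\operatorname{Var}Z\le Cs_n+2u(EZ+Cs_n)+1.\tag{8}$$
Exhaust a countable dense subset of $\mathcal B_n$ by finite subsets. Continuity in the weights and dominated convergence extend (8) to $\mathcal B_n$.

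On $A_n$, when (5) holds with $n'=n$, inequality (1) and the lower bound on $Q_n(\hat f_n)$ give $Z\le Cs_n$. This event has probability at least $\delta/2$. Chebyshev's inequality therefore gives
$$EZ\le Cs_n+(2\operatorname{Var}Z/\delta)^{1/2}.$$
Substituting in (8) yields $\operatorname{Var}Z\le C(us_n+u^2)$. Also $ES_n\le B_n(f_n^\circ)\le Cs_n$. This proves (7). In particular,
$$z_n:=\rho_n+ES_n/\kappa_n=\{1+o(1)\}\rho_n.$$

**Step 3. A competitor at a larger sample size.** Fix $h\in(0,1)$ and put $n'=\lceil(1+h)n\rceil$. Choose $f_n\in\mathcal B_n$, measurably in $D_n$, attaining $S_n$ to within 1. We claim that with high probability some $f_n'\in\mathcal G_n$ of the same size satisfies
$$Q_{n'}(f_n')\le Q_n(f_n)+(hmk_n+h^2)\rho_n+o(s_n).\tag{9}$$

Conditionally on $D_n$, (4) and Chebyshev's inequality give, with high probability,
$$Q_{n'}(f_n)\le Q_n(f_n)+hb_n\rho_n+o(s_n).$$
For $v=0$, take $f_n'=f_n$. For $v=1$, note that $h-h/(1+h)\le h^2$. It therefore suffices to lower $Q_{n'}$ by $\{h/(1+h)-o(1)\}r$ through refitting, where $r=r(f_n)$.

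For $f\in\mathcal B_n$, let $J$ be the matrix with rows $\nabla f(x^{(i)})^T$, $i\le n'$, and let $J_+$ consist of its last $n'-n$ rows. Let $e$ be the vector of residuals $e_i=\epsilon_i-g(x^{(i)})$. With high probability, uniformly over $\mathcal B_n$ and in operator norm,
$$\|J^TJ-n'I(f)\|+\|J_+^TJ_+-(n'-n)I(f)\|\le n^{1/2+o(1)}M_n^2,\tag{10}$$
$$\Big\|\sum_{i\le n'}e_i\nabla^2f(x^{(i)})\Big\|\le n^{1/2+o(1)}M_n.\tag{11}$$

To see this, recall that sizes in $\mathcal B_n$ are at most $\ell^C$. Thus $\mathcal B_n$ contains an $n^{-2}$-net in the weights, structure by structure, with $\exp(\ell^{O(1)})$ points. At these points, apply Hoeffding's inequality to the entries in (10) and to $\sum_i|g(x^{(i)})|$, whose mean is at most $n'\|g\|\le n^{1/2+o(1)}$. Apply the Gaussian tail bound to the entries of $\sum_i\epsilon_i\nabla^2f(x^{(i)})$. A union bound gives (10) and (11) on the net, and the derivative bounds extend them to $\mathcal B_n$.

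Now take $f=f_n$. Since $n^{-1/2+o(1)}M_n^3\to0$, (10) shows that $J^TJ$ and $J_+^TJ_+$ are within factors $1\pm o(1)$ of $n'I(f)$ and $(n'-n)I(f)$ as quadratic forms.

Let $\Pi$ be the orthogonal projection onto the columns of $J$. Define a step $t$ by
$$Jt=\vartheta\Pi e,\qquad\vartheta=\min(1,\sqrt r/|\Pi e|_2).$$
Then $|t|_2^2\le2M_nr/n$. Adding $t$ to the weights therefore stays in the ball of Definition 2.2 and gives a network $f_n'\in\mathcal G_n$. By Taylor's theorem,
$$Q_{n'}(f_n')-Q_{n'}(f_n)=-2e^TJt+|Jt|_2^2-t^T\Big\{\sum_ie_i\nabla^2f(x^{(i)})\Big\}t+O(nM_n^2r^{3/2}|t|_2^3),$$
provided $\sum_i|\epsilon_i|\le2n'$. By (11), the last two terms are at most $n^{-1/2+o(1)}M_n^{7/2}=o(1)$ in absolute value. The first two sum to
$$-(2\vartheta-\vartheta^2)|\Pi e|_2^2\le-\min(r,|\Pi e|_2^2).$$

Condition on everything except the new errors, and write $\tilde\epsilon=(0,\dots,0,\epsilon_{n+1},\dots,\epsilon_{n'})^T$. Then $\Pi e$ is a fixed shift of $\Pi\tilde\epsilon$. Shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson, 1955), so $|\Pi e|_2^2$ stochastically dominates $|\Pi\tilde\epsilon|_2^2$. The latter has variance at most $2r$. On the event (10), which depends only on the inputs, its mean is
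$$\operatorname{tr}\{(J^TJ)^{-1}J_+^TJ_+\}=\{h/(1+h)+o(1)\}r.$$
Since $r\to\infty$, Chebyshev's inequality completes the proof of (9).

**Step 4. The recursion.** Intersect $A_{n'}$ with the event $\hat f_{n'}\in\mathcal B_{n'}$, the event (9), and the events $|S_j-ES_j|\le C\nu_j$ for $j=n,n'$. By Steps 1–3 the intersection has positive probability if $C$ is large. On it, (1) gives
$$\rho_{n'}+\frac{S_{n'}}{\kappa_{n'}}\le\hat r_{n'}+\frac{Q_{n'}(\hat f_{n'})}{\kappa_{n'}}\le r(f_n)+\frac{Q_n(f_n)+(hmk_n+h^2)\rho_n+o(s_n)}{\kappa_{n'}}.$$
By (7), the last numerator is $O(s_n+\nu_n)$. Replacing its denominator by $\kappa_n$ thus costs $o(s_n+\nu_n)/\kappa_n$. We also have $\nu_{n'}\le C\nu_n$ by (5), and
$$r(f_n)+Q_n(f_n)/\kappa_n\le\rho_n+(S_n+1)/\kappa_n.$$
Together these give the deterministic inequality
$$z_{n'}\le z_n+\frac{(hmk_n+h^2)\rho_n+o(s_n)+C\nu_n}{k_n\ell}.$$
Now use $C\nu_n\le h^2s_n+C_h\sqrt\ell$, $\rho_n\sim z_n$ and $\liminf k_n>0$. For a constant $C_2$ independent of $h$,
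$$z_{n'}\le\Big(1+\frac{hm+C_2h^2}{\ell}\Big)z_n+C_h\ell^{-1/2}.$$

Let $d>\max\{1/2,\ (hm+C_2h^2)/\log(1+h)\}$. We have
$$(\log n')^d\ge\ell^d+\{d\log(1+h)-o(1)\}\ell^{d-1}.$$
So, for large $n$ and any $D\ge1$, the bound $z_n\le D\ell^d$ implies $z_{n'}\le D(\log n')^d$. Induction along $n\mapsto n'$, with (5) for the intermediate sample sizes, gives $\rho_n=O(\ell^d)$. Letting $h\downarrow0$,
$$\rho_n\le\ell^{\max(m,1/2)+o(1)}.$$
By (6) this forces $m\ge1$, and the theorem follows. ∎

### A.3 Proof of Theorem 2.2

The sequence $a_j$ is convex and decreasing, so $d_j=a_{j-1}-a_j=\theta_j^2/3$ is decreasing. A network of size $r$ reads at most $r$ inputs. Conditioning on them gives
$$\|f-\mu^*\|^2\ge\sum_{j>r}d_j=a_r.\tag{12}$$
Thus $\mu^*$ is nonparametric. Condition B.2 holds with $\xi_n=0$.

Let $j_n$ be the largest $j$ with $nd_j\ge\kappa_n$, and put $w_n=mj_n/\ell$. We have $d_j\sim a_jj^{1/m-1}/m$ and $d_{j+1}/d_j\to1$, so $nd_{j_n}\sim\kappa_n$. Taking logarithms gives $j_n^{1/m}\sim\ell$. Consequently,
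$$j_n\sim\ell^m,\qquad w_n\to\infty,\qquad na_{j_n}\sim\kappa_nw_n=mk_nj_n.\tag{13}$$
Uniformly over integers $j=j_n+uw_n$ with $u$ bounded,
$$a_j/a_{j_n}=e^{-u}+o(1),\qquad nd_j/\kappa_n=e^{-u}+o(1).\tag{14}$$

*(i)* The function $\sum_{j\le j_n}\theta_jx_j$ is a ReLU network in $\mathcal G_n$ with $j_n+H+1$ connections. To build it, add the bias $\sum_j\theta_j$ in one first-layer unit, pass the result along a single path, and subtract the bias at the output.

Put $\eta_n=(\ell/k_n)^{1/2}\to0$. By Lemma A.2, with high probability all $f\in\mathcal G_n$ satisfy
$$|Q_n(f)-B_n(f)|\le C\eta_n\big[B_n(f)+k_n\{r(f)+1\}\big].\tag{15}$$
Compare $\hat f_n$ with the network just built. This first gives $\hat r_n=O(j_n)$. Using that bound, (13) and $\kappa_n=o(\kappa_nw_n)$, it then gives
$$(1-C\eta_n)B_n(\hat f_n)+\kappa_n\hat r_n\le na_{j_n}+\kappa_nj_n+o(\kappa_nw_n).\tag{16}$$
Consider the convex function
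$$j\mapsto\frac{(1-C\eta_n)na_j-na_{j_n}+\kappa_n(j-j_n)}{\kappa_nw_n}.$$
By (12) and (16), its value at $\hat r_n$ is at most $o(1)$. By (14), its value at $j_n+uw_n$ tends to $e^{-u}-1+u$, which is positive unless $u=0$. Convexity gives $\hat r_n=j_n+o(w_n)$. Now (12) and (16) give $B_n(\hat f_n)\sim mk_nj_n$. Finally, (15) gives $Q_n(\hat f_n)>0$, so B.3 holds.

*(ii)* Use the orthonormal features $\varphi_0=1$ and $\varphi_j=\sqrt3x_j$, $j\le p_n$. Write $f=n^{-1/2}\sum_jc_j\varphi_j$. Put $t_0=0$, $t_j=\sqrt{nd_j}$ and $u=c-t$. The omitted tail $\sum_{j>p_n}\theta_j$ is smaller than every power of $1/n$.

Let $\Gamma$ be the empirical Gram matrix. By Hoeffding's inequality, it is within $n^{-1/3}$ of the identity in operator norm with high probability. The vector $Z=\Gamma^{-1/2}n^{-1/2}\sum_i\epsilon_i\varphi(x^{(i)})$ is then standard normal given the inputs. Expanding the square gives, with high probability,
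$$Q_n(f)=|u-Z|_2^2-|Z|_2^2+o(1)\quad\text{uniformly for }|u|_2\le n^{1/10}.\tag{17}$$

Drop the constraint $f\in\mathcal G_n$ for the moment. Comparison with $u=0$ shows that minimizers of both $Q_n(f)+\kappa_nr(f)$ and $|u-Z|_2^2+\kappa_nr(f)$ have $|u|_2\le n^{o(1)}$. So a minimizer $(c,\gamma)$ of the first criterion minimizes the second to within $o(1)$. The second separates over coordinates. With $Y=t+Z$, this implies
$$\sum_{j\in\gamma}(c_j-Y_j)^2=o(1),\qquad Y_j^2\ge\kappa_n-o(1)\ \ (j\in\gamma),\qquad Y_j^2\le\kappa_n+o(1)\ \ (j\notin\gamma).$$

We have $\max_j|Z_j|=O_P(\sqrt{\log\ell})=o_P(\sqrt{\kappa_n})$. By (14) and monotonicity, for each fixed $\varepsilon>0$, with high probability,
$$\{1\le j\le j_n-\varepsilon w_n\}\subset\gamma\subset\{1\le j\le j_n+\varepsilon w_n\}.$$
Therefore $|\gamma|/j_n\to1$ in probability, and
$$B_n(f)=\sum_{j\in\gamma}u_j^2+\sum_{j\notin\gamma}t_j^2+o(1)=\{1+o_P(1)\}(j_n+mk_nj_n).$$

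By (17),
$$Q_n(f)=-\sum_{j\in\gamma}Z_j^2+\sum_{j\notin\gamma}(t_j^2+2t_jZ_j)+o(1).$$
In the second sum, the terms with $j\le j_n+w_n$ are nonnegative with high probability. The sum over all $j>j_n+w_n$ has nonnegative mean and variance $O(k_nj_n)$. Hence $Q_n(f)\ge-Ck_nj_n$ with high probability.

Lastly, the first derivatives of $f$ in its weights are bounded by 1, the higher ones vanish, and $I(f)$ has eigenvalues at least $1/3$. Throughout the ball of Definition 2.2, the supremum norm is at most $\sum_j\theta_j+o(1)<F$ and the weights are bounded. So the unconstrained minimizer is regular and lies in $\mathcal G_n$, and the constraint is inactive. ∎

### A.4 Proof of Theorem 3.1

The lower bound on $k_n$ follows by substituting (2) into (3), since $\sigma_{1,n}\to\infty$.

Omit the index $n$ from the hyperparameters. Up to a constant, minus twice the log-prior is $\sum_i\chi(\beta_i)$, where
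$$\chi(t)=-2\log\frac{e^{-t^2/2\sigma_0^2}+e^{-\kappa/2-t^2/2\sigma_1^2}}{1+e^{-\kappa/2}}.$$
We have $\chi(0)=0$ and
$$t^2/\sigma_1^2\le\chi(t)\le\kappa+t^2/\sigma_1^2+2e^{-\kappa/2}.$$
The first term of the numerator is $\exp\{\kappa(1-t^2/\alpha^2)/2\}$ times the second. Hence $\chi(t)\ge\kappa-2\log2$ for $|t|>\alpha$, and $\chi(t)\ge\kappa$ for $|t|>2\alpha$.

With high probability $\sum_i(y^{(i)})^2\le Cn$. Comparing $\hat\beta$ with $\beta=0$ then bounds its residual sum of squares by $Cn$ and gives $|\hat\beta|_2\le C\sqrt n\sigma_1$.

Set to zero all coordinates with $|\hat\beta_i|\le2\alpha$. Since $\alpha\le2\sigma_0\sqrt\kappa$, Lemma A.1 and (2) show that the function changes uniformly by at most $C\sqrt\kappa\,n^{-H-1}$. Thus $Q_n$ changes by $o(1)$. If some $|\hat\beta_i|$ lay in $(\alpha,2\alpha]$, the penalty would drop by at least $\kappa-2\log2$, contradicting optimality. So this operation is exactly the pruning step of the algorithm, and every surviving connection has $\chi(\hat\beta_i)\ge\kappa$.

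Refitting does not increase $Q_n$. For every $f\in\mathcal G_n$ we conclude that
$$\begin{aligned}Q_n(\hat f_n)+\kappa\hat r_n&\le Q_n(\mu(\hat\beta,\cdot))+\sum_i\chi(\hat\beta_i)+o(1)\\&\le Q_n(f)+\big(\kappa+E_n^2/\sigma_1^2+2e^{-\kappa/2}\big)r(f)+o(1).\end{aligned}$$
This is B.2. The last assertion is Corollary 2.1 with $m=(3H+1)/(3H+1+2\tau)$. ∎

### A.5 Proof of Theorem 3.2

Let $\pi_n$ be the prior of $(\beta,\gamma)$. We use the prior mass comparison of Ghosal et al. (2000) and Castillo (2008), in the following form. If $B_n\le b$ on a set $T$, with $b\ge1$, then for every set $S$ and every $\eta>0$,
$$E^*\pi(S\mid D_n)\le\eta+e^{3b/(2\eta)}\,\pi_n(S)/\pi_n(T).\tag{18}$$
Indeed, the numerator of the posterior satisfies $E^*\int_Se^{-Q_n/2}d\pi_n=\pi_n(S)$. On $T$ we have $E^*|Q_n|\le b+2\sqrt b\le3b$. By the inequalities of Jensen and Markov, the denominator is at least $\pi_n(T)e^{-3b/(2\eta)}$ with probability at least $1-\eta$.

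Let $\beta_\gamma$ be $\beta$ with the coordinates outside $\gamma$ set to zero. Define
$$V_n=\{|\gamma|\le n,\ |\beta_\gamma|_2\le n\sigma_{1,n}\},\qquad V_n'=\{|\beta-\beta_\gamma|_\infty\le n\sigma_{0,n}\}.$$
We have
$$\pi_n(|\gamma|\ge r)\le(K_n\lambda_n)^r\le n^{-\tau r}.\tag{19}$$
With Gaussian tail bounds, this gives $\pi_n\{(V_n\cap V_n')^c\}\le2n^{-\tau n}$. Given $(\beta_\gamma,\gamma)$, the event $V_n'$ has probability at least $1/2$. On $V_n\cap V_n'$, Lemma A.1 and (2) give $\|\mu(\beta,\cdot)-\mu(\beta_\gamma,\cdot)\|_\infty\le C/n$. The value of $B_n$ at either of these functions is then at most $2$ plus twice its value at the other.

Put
$$T_n=V_n\cap\{B_n(\mu(\beta_\gamma,\cdot))\le2M|\gamma|+2\},\qquad\Phi_n=-\log\pi_n(T_n).$$
The set in the hypothesis of the theorem has prior mass at most $e^{-\Phi_n}+2n^{-\tau n}$. Apply (18) to it with a small fixed $\eta$. For any $T$ and $b$ as above,
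$$e^{-\Phi_n}+2n^{-\tau n}\ge e^{-Cb}\,\pi_n(T).\tag{20}$$
Taking $T=\{\gamma=\emptyset\}\cap V_n'$ and $b=Cn$ shows that $\Phi_n\le Cn$.

Let $\bar r_n=(\Phi_n+1)/(\tau\ell)$ and $T_n'=T_n\cap\{|\gamma|<\bar r_n\}$. By (19), $\pi_n(T_n')\ge e^{-\Phi_n}/2$.

For $n\le n'\le2n$, regard $T_n'$ as a set of pairs $(\beta_\gamma,\gamma)$ in the architecture at $n'$. It is contained in $V_{n'}$. The prior density of such a pair at $n'$, divided by its density at $n$, is at least
$$(1-\lambda_{n'})^{K_{n'}}\Big(\frac{\lambda_{n'}\sigma_{1,n}}{\lambda_n\sigma_{1,n'}}\Big)^{|\gamma|}\ge\tfrac12c^{\bar r_n}.$$
So $T=T_n'\cap V_{n'}'$ has $\pi_{n'}(T)\ge c^{\bar r_n}e^{-\Phi_n}/8$, and $B_{n'}\le C(\bar r_n+1)$ on $T$.

Apply (20) at $n'$. Its right side is at least $e^{-Cn}$, so the second term on the left is negligible. Thus
$$\Phi_{n'}\le\Phi_n+C(\bar r_n+1)\le(1+C/\ell)\Phi_n+C.$$
Iterating over powers of two gives $\Phi_n\le\ell^C$. Any member of the nonempty set $T_n'$ now provides the asserted approximation. Finally, apply (18) with $S=\{|\gamma|\ge\ell^d\}$, $T=T_n'\cap V_n'$ and $\eta=1/\ell$. By (19), the bound tends to zero when $d$ is large. ∎

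### A.6 Proof of Proposition 4.1

Suppose that networks $f_j$ of bounded size converge to $\mu^*$ in $L^2(P)$. Passing to a subsequence, we may assume that they converge almost everywhere. After relabeling hidden units, we may also assume that they share one structure. By Fubini's theorem, they converge almost everywhere on almost every line in any given direction.

*(i)* Choose a segment of such a line on which the second derivative of $\mu^*$ never vanishes. On it, each $f_j$ is piecewise affine with at most $N$ breakpoints, for some $N$ independent of $j$. Among $N+1$ disjoint subintervals, one is free of breakpoints for infinitely many $j$. Then $\mu^*$ is affine on that subinterval, a contradiction.

*(ii)* We use three results on the structure $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. Definability is with real parameters.

- $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996). In particular, definable subsets of $\mathbb R$ are finite unions of points and intervals, and definable functions of one variable are piecewise continuous.
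- Every type over an o-minimal expansion of the real field is definable (Marker and Steinhorn, 1994). Equivalently, the real points of a set definable in an elementary extension form a definable set.
- The sine function is not definable in $\mathbb R_{\exp}$ on any nonempty open interval (Bianconi, 1997).

Fix all inputs except $t=x_3$, with $x_4\ne0$, so that $f_j$ converges for almost every $t$ to $5\sin(x_4t)$ plus a constant. On this line $f_j=G(\beta_j,t)$ for a single definable function $G$.

Let $\mathcal U$ be a nonprincipal ultrafilter on the positive integers. Applying the second result to the corresponding ultrapower shows that
$$\{(t,u)\in\mathbb R^2:G(\beta_j,t)<u\text{ for }\mathcal U\text{-almost all }j\}$$
is definable. Taking the infimum over $u$, the function $t\mapsto\lim_{\mathcal U}G(\beta_j,t)$ is definable on the set where it is finite. It agrees almost everywhere on $(-1,1)$ with $5\sin(x_4t)$ plus a constant. By the first result it is finite and continuous on some subinterval, so the agreement there is exact. This contradicts the third result. ∎
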